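# Student processes of exchangeable observations: invariance principles in every Wiener space and multiscale confidence intervals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We run the polygonal process of Studentized partial sums on a data-based clock that gives weight $\theta$ to the accumulated squared residuals and weight $1-\theta$ to the number of observations. For nondegenerate i.i.d. summands and each $0<\theta<1$, this process converges to a Wiener process in *every* separable Banach space of paths that carries Wiener measure if and only if the summands are centered and in the domain of attraction of the normal law. The proof rests on a Gaussian comparison inequality that holds for all finite exchangeable samples, without moment or symmetry assumptions. For $\theta=1/3$, under the same attraction condition, the Dümbgen–Spokoiny multiscale statistic over all scales and the Hölder seminorm with Lévy's critical modulus also converge to their Wiener counterparts. For any other $\theta\in[0,1)$, the multiscale statistic diverges for every bounded law with nonzero third central moment. The limit theorems extend to independent, not identically distributed observations with an asymptotically standard normal Student statistic, provided that they are put in random order. Confidence intervals for a common mean are derived.

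## Contents

1. Introduction and main results
   - 1.1. Review of invariance principles for Student processes in various norms
   - 1.2. Main results: one data-based process for all separable norms and all scales
2. Proofs

## 1. Introduction and main results

A functional central limit theorem (FCLT) turns each continuous functional of a partial sums process into an asymptotic pivot. Martsynyuk (2009) used this to construct functional asymptotic confidence intervals (FACI's) for a common mean $\mu$ of independent random variables (r.v.'s). For this purpose she replaced the time function of the Student process by one computed from the data.

The supply of pivots depends on the topology. Suprema of standardized increments, Hölder norms and suprema of stochastic integrals over rich classes are all discontinuous in the sup-norm. FCLT's in stronger topologies have been proved for one family of norms at a time, usually at the price of tail or symmetry conditions.

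We ask whether a single data-based process can serve for all separable norms at once, under no more than what the Student statistic itself requires. For i.i.d. observations the answer is yes. Neither the classical clock nor that of Martsynyuk (2009) has this property, but every strict mixture of the two does. One particular mixture also reaches the critical, nonseparable case that arises in multiscale inference.

### *1.1. Review of invariance principles for Student processes in various norms*

For r.v.'s $Z_1,\dots,Z_n$, $n\ge2$, and $\mu\in\mathbb R$, let $\overline Z:=n^{-1}\sum Z_i$, $\hat\sigma^2:=n^{-1}\sum(Z_i-\overline Z)^2$, and

$$x_i:=\frac{Z_i-\overline Z}{\hat\sigma},\qquad T_n:=\frac{\sqrt n(\overline Z-\mu)}{\hat\sigma},\qquad \nu_n:=\max_{1\le i\le n}\frac{x_i^2}{n}.\tag{1}$$

Thus $\sum x_i=0$, $\sum x_i^2=n$, and $T_n$ is the Student statistic up to a factor that tends to one. For $0\le\theta\le1$, define the clock

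$$t_k:=(1-\theta)\frac kn+\theta\,\frac{\sum_{i=1}^k(Z_i-\overline Z)^2}{\sum_{i=1}^n(Z_i-\overline Z)^2},\qquad 0\le k\le n.\tag{2}$$

The Student process $\zeta_n$, the bridge $\beta_n$ and the inverse clock $G_n$ are the functions on $[0,1]$ that are linear between the points $t_k$, with

$$\zeta_n(t_k):=\frac{\sum_{i=1}^k(Z_i-\mu)}{\hat\sigma\sqrt n},\qquad \beta_n(t_k):=\frac{\sum_{i=1}^kx_i}{\sqrt n},\qquad G_n(t_k):=\frac kn.\tag{3}$$

For $\theta<1$ we have

$$\zeta_n=\beta_n+T_nG_n,\qquad 0\le G_n'\le(1-\theta)^{-1}.\tag{4}$$

If $\hat\sigma=0$, we put $\zeta_n=\beta_n=0$, $T_n=0$, $t_k=k/n$ and $\nu_n=1$. Throughout, $W$ is a standard Wiener process, $W^\circ(t):=W(t)-tW(1)$, and DAN denotes the domain of attraction of the normal law.

*Case of the sup-norm*

For nondegenerate i.i.d. r.v.'s, Giné, Götze and Mason (1997) prove that $T_n\xrightarrow{\mathcal D}N(0,1)$ if and only if $Z_1\in\mathrm{DAN}$ and $EZ_1=\mu$. Csörgő, Szyszkowicz and Wang (2003) obtain the FCLT on the clock $\theta=0$ under the same condition. Martsynyuk (2009) proves the FCLT for the step-function version of $\zeta_n$ with $\theta=1$. Her r.v.'s are independent with a common mean, and either satisfy Lindeberg's condition or are symmetric with $\nu_n\xrightarrow{P}0$.

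*Case of stronger separable norms*

On the clock $\theta=0$, the classical FCLT in the Hölder space of order $0<\alpha<1/2$ requires $P(|Z_1|>u)=o(u^{-2/(1-2\alpha)})$ (Račkauskas and Suquet (2004)). Mies (2026) treats Besov–Orlicz moduli for sub-Gaussian summands. Weighted sup-norms are treated under DAN by Csörgő, Szyszkowicz and Wang (2008).

The closest precursor of our work is Račkauskas and Suquet (2001), who discovered that an adaptive clock can replace tail conditions. For symmetric i.i.d. summands in DAN, run on the clock of their accumulated squares, they prove the FCLT in each separable Hölder space supporting $W$. They also give a partial extension to nonsymmetric summands.

*Case of the critical modulus*

For $y\in C[0,1]$, with suprema over $0\le s<t\le1$, let

$$M(y):=\sup\left(\frac{|y(t)-y(s)|}{\sqrt{t-s}}-\sqrt{2\log\frac1{t-s}}\right),\qquad Q(y):=\sup\frac{|y(t)-y(s)|}{\sqrt{(t-s)\log(e/(t-s))}}.\tag{5}$$

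The functional $M$ is the multiscale statistic of Dümbgen and Spokoiny (2001), which yields tests with sharp detection constants in Gaussian noise. For non-Gaussian noise, its Wiener approximation is usually obtained by imposing tail conditions and discarding short intervals (cf., e.g., Frick, Munk and Sieling (2014)).

Köhne and Mies (2025) show that on the classical clock $M$ can diverge even for sub-Gaussian summands. For such summands they prove convergence of the distribution function of $Q$ above a threshold that depends on the tails, and show that the threshold cannot be removed.

### *1.2. Main results: one data-based process for all separable norms and all scales*

*Case of separable norms*

Our first result is a finite-sample inequality that assumes only exchangeability.

**Theorem 1.** *For each $0<\theta<1$ there is a constant $C_\theta$ such that, for all $n\ge2$ and all exchangeable r.v.'s $Z_1,\dots,Z_n$,*

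(a) $P\left(\left|\int_0^1f\,d\beta_n\right|>C_\theta\,r\|f\|_2\right)\le2e^{-r^2/2}$ *for all $f\in L^2[0,1]$ and $r>0$;*

(b) $E\sup_{f\in\mathcal F}\left|\int_0^1f\,d\beta_n\right|\le C_\theta\,E\sup_{f\in\mathcal F}\left|\int_0^1f\,dW\right|$ *for every countable $\mathcal F\subset L^2[0,1]$.*

For independent symmetric summands on the clock of their squares, an analogue of (a) is immediate: conditioning on the absolute values freezes the clock and leaves a Rademacher sum. Without symmetry the clock is correlated with the signs, and an oscillating $f$ can exploit this correlation. The main work of the proof is to control this effect at all frequencies.

We call $B$ a *Wiener space* if it is a separable Banach space, continuously embedded in $C[0,1]$, with $P(W\in B)=1$. Such a space contains all polygonal lines that start at $0$ (see Section 2).

As an example, let $\rho>0$ be continuous on $(0,1]$ with $\rho(h)/\sqrt{h\log(e/h)}\to\infty$ as $h\to0$. Let $C^0_\rho$ consist of the continuous $y$ with $|y(t)-y(s)|=o(\rho(t-s))$ uniformly as $t-s\downarrow0$. With the norm $\|y\|_\infty+\sup_{s<t}|y(t)-y(s)|/\rho(t-s)$, it is a Wiener space.

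From now on the law of $(Z_1,\dots,Z_n)$ may depend on $n$. Our basic condition is

$$T_n\xrightarrow{\mathcal D}N(0,1)\quad\text{and}\quad\nu_n\xrightarrow{P}0,\qquad n\to\infty.\tag{6}$$

**Theorem 2.** *Let $Z_1,\dots,Z_n$ be exchangeable for each $n$, and let $0<\theta<1$. The following statements are equivalent:*

(a) *condition (6) holds;*

(b) $\zeta_n\xrightarrow{\mathcal D}W$ *in $C[0,1]$;*

(c) $\zeta_n\xrightarrow{\mathcal D}W$ *in every Wiener space;*

(d) *for every compact $\mathcal F\subset L^2[0,1]$ on which $f\mapsto\int f\,dW$ has a continuous version, $(\int f\,d\zeta_n)_{f\in\mathcal F}$ converges in distribution in $C(\mathcal F)$ to that version.*

Parts (c) and (d) involve no entropy condition and no assumption on the geometry of the space. They ask only that the limit exist there.

**Corollary 1.** *Let $0<\theta<1$.*

(a) *For a nondegenerate i.i.d. sequence, the statements of Theorem 2 hold if and only if $Z_1\in\mathrm{DAN}$ and $EZ_1=\mu$.*

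(b) *For independent r.v.'s that are put in a uniformly random order, independently of their values, the statements of Theorem 2 hold if and only if $T_n\xrightarrow{\mathcal D}N(0,1)$. In particular, they hold for r.v.'s with a common mean $\mu$ that satisfy Lindeberg's condition, and for r.v.'s symmetric around $\mu$ with $\nu_n\xrightarrow{P}0$.*

We make no claim for nonidentically distributed r.v.'s in their original order.

*Case of the critical modulus*

The functionals in (5) are sensitive to the exact constant in the tails of the increments, which Theorem 1 does not provide. We obtain that constant when $\theta=1/3$. The weights $1/3$ and $2/3$ are those of the exponential inequality of Delyon (2009).

**Theorem 3.** *Let $Z_1,\dots,Z_n$ be exchangeable for each $n$, and let $\theta=1/3$.*

(a) *There is an absolute constant $C$ such that, for all integers $n,J\ge2$, with probability at least $1-C/J$,*

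$$\frac{|\beta_n(t)-\beta_n(s)|}{\sqrt{t-s}}\le\sqrt{2\log\frac1{t-s}}+C\,\frac{\log J}{\sqrt J}\qquad\text{whenever }0<t-s\le2^{-J}.\tag{7}$$

(b) *Under (6), $M(\zeta_n)\xrightarrow{\mathcal D}M(W)$ and $Q(\zeta_n)\xrightarrow{\mathcal D}Q(W)$. The same holds with $\beta_n,W^\circ$ in place of $\zeta_n,W$. The limits are unchanged if, for $\zeta_n$ and $\beta_n$, the suprema in (5) are restricted to $s,t\in\{t_0,\dots,t_n\}$.*

Hence, for every i.i.d. sample from DAN with mean $\mu$, the multiscale statistic has its Wiener limit, with no lower bound on the scales and no threshold.

The next result shows that the restrictions on $\theta$ are needed.

**Theorem 4.** *Let $Z_1,Z_2,\dots$ be i.i.d. with mean $\mu$ and finite positive variance.*

(a) *If $\theta=0$ and $Ee^{cZ_1^2}=\infty$ for all $c>0$, then $(\zeta_n)$ fails to be tight in some Wiener space.*

(b) *If $\theta=1$ and $Z_1$ is normal, then the Hölder seminorm of $\zeta_n$ of any order $\alpha\in(1/3,1/2)$ tends to infinity in probability.*

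(c) *If $\theta\in[0,1)\setminus\{1/3\}$, $Z_1$ is bounded and $E(Z_1-\mu)^3\ne0$, then $M(\zeta_n)\xrightarrow{P}\infty$.*

In Examples 1 and 2 we assume exchangeability and (6).

**Example 1.** Let $0<\theta<1$, and let $A$ be a convex Borel subset of a Wiener space whose boundary in that space has Wiener measure zero. The clock (2) does not involve $\mu$, so $\zeta_n$ is affine in $\mu$. Therefore $\{\mu:\zeta_n\in A\}$ is a data-based, possibly empty, interval. By Theorem 2 it is a FACI with limiting coverage $P(W\in A)$.

**Example 2.** Let $\theta=1/3$, $h_{ij}:=t_j-t_i$, and let $\overline Z_{ij}$ be the mean of $Z_{i+1},\dots,Z_j$. If $q$ is a continuity point of the distribution function of $M(W)$, then by Theorem 3 the intervals with endpoints

$$\overline Z_{ij}\mp\frac{\hat\sigma\sqrt{nh_{ij}}}{j-i}\left(\sqrt{2\log(1/h_{ij})}+q\right),\qquad0\le i<j\le n,$$

cover $\mu$ simultaneously with limiting probability $P(M(W)\le q)$. All blocks take part, down to single observations.

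**Example 3.** With $\theta=1/3$, the statistic $M(\beta_n)$ tests whether the mean is common, with critical values taken from $M(W^\circ)$. Suppose that $Z_i=\mu+\delta_n1_{\{i\in I_n\}}+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and $I_n$ is a block of length $\ell_n=o(n)$. Assume that $\delta_n\to0$ and, for some $\eta>0$,

$$|\delta_n|\sqrt{\ell_n}\ge(1+\eta)\,\sigma\sqrt{2\log(n/\ell_n)}.$$

Then $\ell_n\to\infty$, $\hat\sigma\xrightarrow{P}\sigma$, and the block takes time $(1+o_P(1))\ell_n/n$ on the clock. The absolute standardized increment of $\beta_n$ over the block is thus $(1+o_P(1))|\delta_n|\sqrt{\ell_n}/\sigma+O_P(1)$, and $M(\beta_n)\xrightarrow{P}\infty$. So, for signals of vanishing height and any noise of finite variance, the test attains the detection constant that is optimal in Gaussian noise (cf. Chan and Walther (2013)).

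## 2. Proofs

The letter $C$ denotes constants that depend at most on $\theta$. By exchangeability, we may replace $(Z_i)$ with $(Z_{\pi(i)})$, where $\pi$ is an independent uniform permutation. This does not change $T_n$ or $\nu_n$. For finite-sample bounds we condition on $(Z_i)$ and discard the trivial case $\hat\sigma=0$. Then $x_1,\dots,x_n$ are fixed numbers, taken in the order $\pi$.

We write $\mathcal G_k:=\sigma(\pi(1),\dots,\pi(k))$ and, for a vector $u$ of length $n$,

$$\langle u\rangle:=\frac1n\sum_{i=1}^nu_i,\qquad u^*:=\max_{0\le k\le n}\Big|\sum_{l\le k}u_{\pi(l)}\Big|.$$

We begin with a classical maximal inequality (cf. Garsia (1970)), whose short proof we include.

**Lemma 1.** *If $u\in\mathbb R^n$, $\langle u\rangle=0$ and $p\ge2$, then $\|u^*\|_{L^p}\le8(2p\sum_iu_i^2)^{1/2}$.*

**Proof of Lemma 1.** Let $S_k:=\sum_{l\le k}u_{\pi(l)}$ and $r:=\lfloor n/2\rfloor$. The sequence $S_k/(n-k)$, $k\le r$, is a martingale. Doob's inequality, applied to $\pi$ and to its reversal, gives $\|u^*\|_{L^p}\le8\|S_r\|_{L^p}$.

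The sum $S':=\sum_{l\le r}(u_{\pi(l)}-u_{\pi(r+l)})$ satisfies $E(S'\mid\mathcal G_r)=nS_r/(n-r)$, so $\|S_r\|_{L^p}\le\|S'\|_{L^p}$. Its law is unchanged if its terms are multiplied by independent random signs. Khintchine's inequality completes the proof. □

Now fix $0<\theta<1$. We rescale the clock so that each step lasts at least one unit of time. Put

$$K:=(1-\theta)^{-1},\qquad a_i:=\sqrt{\theta K}\,x_i,\qquad d_i:=1+a_i^2,$$

so that $\langle a\rangle=0$ and $\langle d\rangle=K$. For real $f\in L^2(\mathbb R)$, let

$$D_f(t,i):=\frac{a_i}{d_i}\int_t^{t+d_i}f(s)\,ds.$$

By the Cauchy–Schwarz inequality, $|D_f(t,i)|\le\|f\|_2$. For functions $u$ in the Sobolev space with norm $\|u\|_{1,2}^2:=\int_{\mathbb R}(u^2+u'^2)$, we use the continuous version. It satisfies

$$u(t)^2\le2\int_t^{t+1}(u^2+u'^2).\tag{8}$$

The next lemma supplies a resolvent corrector, in the spirit of Kipnis and Varadhan (1986). Its point is that the bounds are uniform over all arrays $(a_i)$. In particular, the $d_i$ may lie on or near a lattice.

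**Lemma 2.** *For each real $f\in L^2(\mathbb R)$ there is a real function $\chi$ with $\|\chi\|_{1,2}<\infty$ such that $\Delta(t,i):=D_f(t,i)+\chi(t+d_i)-\chi(t)$ satisfies*

$$\|\chi\|_\infty\le C\|f\|_2,\qquad\langle\Delta(t,\cdot)\rangle=\frac{\chi(t)}n,\qquad\frac1n\sum_{i=1}^n\|\Delta(\cdot,i)\|_{1,2}^2\le C\|f\|_2^2.\tag{9}$$

**Proof of Lemma 2.** Let $\kappa(y):=(e^{\mathrm iy}-1)/(\mathrm iy)$. The shift $u\mapsto u(\cdot+d_i)$ has Fourier multiplier $e^{\mathrm i\xi d_i}$, and $f\mapsto D_f(\cdot,i)$ has multiplier $a_i\kappa(\xi d_i)$. Define the following functions of $\xi\in\mathbb R$:

$$g:=\langle a\,\kappa(\xi d)\rangle,\qquad\phi:=\langle e^{\mathrm i\xi d}\rangle,\qquad z:=1+\frac1n-\phi,\qquad m:=\frac gz,\qquad v:=\langle|e^{\mathrm i\xi d}-1|^2\rangle.$$

Then $\operatorname{Re}z\ge1/n$ and $v=2\operatorname{Re}(1-\phi)\le2\operatorname{Re}z\le2|z|$. We claim that

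$$\int_{\mathbb R}|m|^2\,d\xi\le C\qquad\text{and}\qquad\sup_\xi\,(1+\xi^2)|m|^2v\le C.\tag{10}$$

Put $\xi_0:=1/(2K)$, and first let $|\xi|>\xi_0$. Since $|a_i|\le d_i$, we have $\xi^2|g|^2\le v$. Hence

$$\xi^2|m|^2v\le\frac{v^2}{|z|^2}\le4,\qquad\xi^2|m|^2\le\frac v{|z|^2}\le2\operatorname{Re}\frac1z.$$

Expand $1/z=\sum_{k\ge0}(1+1/n)^{-k-1}\phi^k$. The integral of $\phi^k$ against the standard Cauchy distribution is $\langle e^{-d}\rangle^k\le e^{-k}$. Therefore

$$\int_{\mathbb R}\operatorname{Re}\frac1z\;\frac{d\xi}{1+\xi^2}\le C.$$

As $\operatorname{Re}(1/z)>0$, both bounds in (10) follow on $\{|\xi|>\xi_0\}$.

Next let $0<\xi\le\xi_0$; negative $\xi$ are handled by conjugation. The proportion of indices with $\xi d_i>1$ is at most $K\xi\le1/2$. For all other indices, $\sin(\xi d_i)\ge\xi/2$. Applying the Cauchy–Schwarz inequality to the first group, we get

$$|z|\ge\operatorname{Im}\phi\ge\xi/4-\sqrt{K\xi v}\ge\xi/4-\sqrt{2K\xi|z|}.$$

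It follows that $|z|\ge\xi/C$. Since $\langle a\rangle=0$ and $|\kappa(y)-1|\le2\min(|y|,1)$, we also have

$$|g|\le2\big\langle\sqrt d\,\min(\xi d,1)\big\rangle\le2K\sqrt\xi.$$

Thus $|m|^2v\le2|g|^2/|z|\le C$ and $|m|\le C\langle\sqrt d\,\min(d,1/\xi)\rangle$. Because $\int_0^\infty\min(d_i,1/\xi)^2d\xi=2d_i$, Minkowski's inequality gives $\|m\|_{L^2(0,\xi_0)}\le C\langle d\rangle\le C$. This proves (10).

Define $\chi$ by $\hat\chi:=m\hat f$. It is real because $m(-\xi)=\overline{m(\xi)}$, and $\|\chi\|_{1,2}<\infty$ because $|m|\le n|g|\le Cn/(1+|\xi|)$.

The first assertion in (9) follows from $\|\chi\|_\infty\le C\|m\|_2\|f\|_2$. The second follows from $g+m(\phi-1)=m/n$. The third follows from Plancherel's theorem, the second bound in (10), and $(1+\xi^2)\langle a^2|\kappa(\xi d)|^2\rangle\le5K$. □

**Proof of Theorem 1.** Let $L_k:=\sum_{l\le k}d_{\pi(l)}=Kn\,t_k$. Given $f_0\in L^2[0,1]$ with $\|f_0\|_2=1$, put $f(t):=(Kn)^{-1/2}f_0(t/(Kn))$, extended by zero. Then $\|f\|_2=1$ and

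$$\int_0^1f_0\,d\beta_n=\theta^{-1/2}\sum_{k=1}^nD_f(L_{k-1},\pi(k)).$$

The total time $L_n=Kn$ is not random. Reversing $\pi$ and replacing $f$ with $f(Kn-\cdot)$ therefore turns the last terms of this sum into the first terms of a sum of the same kind. So (a) will follow once we show that, for all $n'\le\lceil n/2\rceil$ and all integers $p\ge2$,

$$\|A\|_{L^p}\le C\sqrt p,\qquad\text{where }A:=\sum_{k\le n'}D_f(L_{k-1},\pi(k)).\tag{11}$$

Partition $\mathbb R$ into consecutive intervals $I_1,\dots,I_p$ such that $f_j:=f1_{I_j}$ has $\|f_j\|_2^2=1/p$. Let $\chi_j,\Delta_j$ be given by Lemma 2 for $f_j$, and set

$$\psi_j(t,i):=\Delta_j(t,i)-\frac{\chi_j(t)}n,\qquad\Psi(t,i):=\sum_{j=1}^p1_{I_j}(t)\,\psi_j(t,i).$$

Centering does not increase a mean square, so (9) yields

$$\langle\psi_j(t,\cdot)\rangle=0,\qquad|\Psi|\le\frac C{\sqrt p},\qquad\frac1n\sum_{j=1}^p\sum_{i=1}^n\|\psi_j(\cdot,i)\|_{1,2}^2\le C.\tag{12}$$

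Consider the contribution of $f_j$ to $A$. Steps that start to the right of $I_j$ contribute nothing. Of the steps that start to its left, at most one contributes, and by at most $p^{-1/2}$. The steps that start in $I_j$ are consecutive, so the increments of $\chi_j$ over them telescope. The terms $\chi_j/n$ add up to at most $\|\chi_j\|_\infty$ in absolute value. Summing over $j$, we obtain

$$\Big|A-\sum_{k\le n'}\Psi(L_{k-1},\pi(k))\Big|\le\sum_{j=1}^p\big(p^{-1/2}+3\|\chi_j\|_\infty\big)\le C\sqrt p.\tag{13}$$

Write $\Psi(L_{k-1},\pi(k))=\eta_k+c_k$, where

$$c_k:=E\big(\Psi(L_{k-1},\pi(k))\mid\mathcal G_{k-1}\big)=-\frac1{n-k+1}\sum_{l<k}\Psi(L_{k-1},\pi(l)).$$

For $k\le n'$ we have $n-k+1\ge n/2$. Also, the intervals $[L_{k-1},L_{k-1}+1)$ are disjoint.

The martingale differences $\eta_k$ are bounded by $C/\sqrt p$. By (8) and (12), for every realization of $\pi$,

$$\sum_{k\le n'}E(\eta_k^2\mid\mathcal G_{k-1})\le\frac2n\sum_{i,j}\sum_{k\le n'}\psi_j(L_{k-1},i)^2\le\frac4n\sum_{i,j}\|\psi_j(\cdot,i)\|_{1,2}^2\le C.$$

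Since $e^y\le1+y+Cy^2$ for bounded $y$, the usual exponential supermartingale gives $E\exp(\pm\sqrt p\sum\eta_k)\le e^{Cp}$. Together with $|y|^p\le p^pe^{|y|}$, this yields

$$\Big\|\sum_{k\le n'}\eta_k\Big\|_{L^p}\le C\sqrt p.\tag{14}$$

For the drift, we use the Cauchy–Schwarz inequality and then apply (8) to each function $t\mapsto\sum_{l<k}\psi_j(t,\pi(l))$:

$$\Big(\sum_{k\le n'}c_k\Big)^2\le\frac4n\sum_j\sum_{k\le n'}\Big(\sum_{l<k}\psi_j(L_{k-1},\pi(l))\Big)^2\le\frac8n\sum_j\int_{\mathbb R}\Big[\big(\psi_j(t,\cdot)^*\big)^2+\big(\partial_t\psi_j(t,\cdot)^*\big)^2\Big]dt.$$

The random times $L_k$ no longer appear on the right. For almost every $t$, the vectors $\psi_j(t,\cdot)$ and $\partial_t\psi_j(t,\cdot)$ are nonrandom and have sum zero. Minkowski's inequality in $L^{p/2}$, Lemma 1 and (12) now give

$$\Big\|\sum_{k\le n'}c_k\Big\|_{L^p}^2\le\frac{Cp}n\sum_{i,j}\|\psi_j(\cdot,i)\|_{1,2}^2\le Cp.\tag{15}$$

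Combining (13)–(15), we get (11), and hence (a).

For (b) we use the comparison theorem of Talagrand (1987); see also van Handel (2025). It states that if a process $(X_f)$, indexed by a countable subset of $L^2[0,1]$, satisfies $P(|X_f-X_g|>r\|f-g\|_2)\le2e^{-r^2/2}$ for all $f,g$ and $r>0$, then

$$E\sup_{f,g}|X_f-X_g|\le C\,E\sup_{f,g}\Big|\int(f-g)\,dW\Big|$$

with an absolute constant. By (a) and linearity, this applies to $X_f=C_\theta^{-1}\int f\,d\beta_n$ on $\mathcal F\cup\{0\}$. Enlarging $C_\theta$ gives (b). □

**Proof of Theorem 2.** *(a) implies (b).* Let $\beta_n^0$ be the bridge on the clock $\theta=0$, so that $\beta_n=\beta_n^0\circ G_n$. For nonrandom arrays with $\sum x_i=0$, $\sum x_i^2=n$ and $\nu_n\to0$, the invariance principle for sampling without replacement gives $\beta_n^0\xrightarrow{\mathcal D}W^\circ$ (Billingsley (1968, Theorem 24.1)). Applying it conditionally on $(Z_i)$, we see that $(\beta_n^0,T_n)$ converges in distribution to $(W^\circ,W(1))$, whose components are independent.

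By Lemma 1 with $u_i=(x_i^2-1)/n$, the conditional expectation of

$$\sup_t|G_n(t)-t|=\max_k|t_k-k/n|$$

is at most $C\sqrt{\nu_n}$. Thus $\beta_n\xrightarrow{\mathcal D}W^\circ$ and, by (4), $\zeta_n\xrightarrow{\mathcal D}W$ in $C[0,1]$.

*(b) implies (a).* We have $T_n=\zeta_n(1)$. If $\nu_n\ge\delta$, then $\zeta_n$ is linear on an interval of length $\theta\delta$. The paths with this property form a closed set of Wiener measure zero. Hence $P(\nu_n\ge\delta)\to0$.

*(a) and (b) imply (c) and (d).* Let $\mathcal H$ be the Cameron–Martin space of absolutely continuous $y$ with $y(0)=0$ and finite norm $\|y'\|_2$. If $B$ is a Wiener space and $y\in\mathcal H$, then $B$ and $B-y$ both have full Wiener measure. They therefore intersect, so $y\in B$. The inclusion $\mathcal H\subset B$ is continuous by the closed graph theorem. By Kuratowski's theorem, the Borel sets of $B$ are Borel in $C[0,1]$, so $W$ is a Gaussian random element of $B$.

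In case (c), let $\Lambda:\mathcal H\to B$ be the inclusion and $\Xi:=W$. In case (d), let $B:=C(\mathcal F)$, $\Lambda y:=(\int f\,dy)_{f\in\mathcal F}$, and let $\Xi$ be the continuous version. We must show that $\Lambda\zeta_n\xrightarrow{\mathcal D}\Xi$ in $B$.

Let $\Pi_N$ denote linear interpolation at the points $k2^{-N}$. By Fernique's theorem, $E\|\Xi\|_B<\infty$. Evaluation at points shows that $\Lambda\Pi_NW$ is the conditional expectation of $\Xi$ given $(W(k2^{-N}))_k$. The martingale convergence theorem in $L^1(B)$ then gives

$$e_N:=E\|\Xi-\Lambda\Pi_NW\|_B\to0,\qquad N\to\infty.$$

Choose a sequence $(b_j)$ in the unit ball of the dual of $B$ with $\|\cdot\|_B=\sup_j|b_j(\cdot)|$. There are $f_j\in L^2[0,1]$ with $b_j(\Lambda y)=\int f_j\,dy$ on $\mathcal H$. Taking $y=\Pi_NW$ and letting $N\to\infty$, we get $b_j(\Xi)=\int f_j\,dW$ a.s.

Let $g_j$ be $f_j$ minus its averages over the dyadic intervals of length $2^{-N}$. Then

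$$\|\Lambda(y-\Pi_Ny)\|_B=\sup_j\Big|\int g_j\,dy\Big|\quad(y\in\mathcal H),\qquad e_N=E\sup_j\Big|\int g_j\,dW\Big|.$$

In particular, $\|g_j\|_2\le2e_N$. By Theorem 1(b) and (4), for all $n$,

$$E\|\Lambda(\beta_n-\Pi_N\beta_n)\|_B\le C_\theta e_N,\qquad\|\Lambda(G_n-\Pi_NG_n)\|_B\le\frac{2e_N}{1-\theta}.$$

Since $(T_n)$ is tight, it follows that, for each $\varepsilon>0$,

$$\lim_{N\to\infty}\limsup_{n\to\infty}P\big(\|\Lambda\zeta_n-\Lambda\Pi_N\zeta_n\|_B>\varepsilon\big)=0.$$

For fixed $N$, (b) gives $\Lambda\Pi_N\zeta_n\xrightarrow{\mathcal D}\Lambda\Pi_NW$ in $B$. The standard approximation theorem (Billingsley (1968, Theorem 4.2)) yields $\Lambda\zeta_n\xrightarrow{\mathcal D}\Xi$.

Finally, (b) is the case $B=C[0,1]$ of (c), and the case $\mathcal F=\{1_{[0,t]}:0\le t\le1\}$ of (d). □

**Proof of Corollary 1.** Put $V_n^2:=\sum(Z_i-\mu)^2$. When $\hat\sigma>0$,

$$\frac{\sum(Z_i-\mu)}{V_n}=\frac{T_n}{\sqrt{1+T_n^2/n}},\qquad\nu_n\le4\Big(1+\frac{T_n^2}n\Big)\frac{\max_i(Z_i-\mu)^2}{V_n^2}.\tag{16}$$

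Part (a) follows from (16), the theorem of Giné *et al.* (1997) quoted in Section 1.1, and the fact that $\max_i|Z_i-\mu|/V_n\xrightarrow{P}0$ under DAN (O'Brien (1980)).

For (b), note that (6) does not depend on the order of the observations. Li *et al.* (2026, Theorem 2.1) prove that, for independent summands, $\sum(Z_i-\mu)/V_n\xrightarrow{\mathcal D}N(0,1)$ implies $\max_i|Z_i-\mu|/V_n\xrightarrow{P}0$. By (16), the first half of (6) therefore implies the second. In the two particular cases, both halves are proved directly in Martsynyuk (2009, Lemma 1, (42) and Corollary 1). □

We turn to Theorem 3. The index at which the clock passes a given time is random, and it biases the order of the remaining observations. A random rotation of time removes this difficulty. Since $\beta_n(0)=\beta_n(1)=0$, we may extend $\beta_n$ to a continuous function of period one.

**Lemma 3.** *Let $\theta=1/3$, and let $U$ be uniform on $[0,1]$ and independent of everything else. Then, for $0<h\le1$ and $r>0$,*

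$$P\big(|\beta_n(U+h)-\beta_n(U)|>r\sqrt h\big)\le2e^5e^{-r^2/2}.$$

**Proof of Lemma 3.** Observation $i$ takes time $\tau_i/n$, where $\tau_i:=(2+x_i^2)/3$. List the observations cyclically, starting with the one whose time interval contains $U$, and call the resulting permutation $\pi'$. For each permutation $\omega$, summing over the $n$ possible starting positions gives $P(\pi'=\omega)=\tau_{\omega(1)}/n!$. Hence, given $\pi'(1)$, the other $n-1$ indices are in uniformly random order.

Let $\lambda:=\pm r/\sqrt{nh}$ and $w_i:=\lambda x_i-\lambda^2\tau_i/2$. We use Delyon's (2009) inequality

$$e^{y-y^2/6}\le1+y+y^2/3,\qquad y\in\mathbb R.$$

It holds because $\log(1+y+y^2/3)-y+y^2/6$ has derivative $y^3/(9+9y+3y^2)$. Together with $y-y^2/6\le3/2$, it gives

$$\langle e^w\rangle\le e^{-\lambda^2/3}(1+\lambda^2/3)\le1,\qquad\max_iw_i\le3/2.\tag{17}$$

The interval $[U,U+h]$ consists of a run of complete steps $\pi'(2),\dots,\pi'(k)$, possibly empty, and at most two fractions of steps. Therefore

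$$\lambda\sqrt n\,\big(\beta_n(U+h)-\beta_n(U)\big)-\frac{\lambda^2nh}2\le3+R,\qquad R:=\max_{1\le k\le n}\sum_{l=2}^kw_{\pi'(l)}.\tag{18}$$

Condition on $\pi'(1)$. Let $R'$ be the analogue of $R$ for sampling with replacement from the other $n-1$ indices. By (17), the mean of $e^{w}$ over these indices is at most $n/(n-1)$, and $(n/(n-1))^{n-1}\le e$. Ville's inequality thus gives $P(R'\ge b)\le e^{1-b}$ for all real $b$.

Randomly permuted numbers are negatively associated (Joag-Dev and Proschan (1983)). For negatively associated summands, the expectation of a nondecreasing convex function of the maximal partial sum is at most its value for independent summands with the same marginals (Shao (2000, Theorem 1)). Consequently,

$$P(R\ge b)\le E(R-b+1)^+\le E(R'-b+1)^+\le e^{2-b}.$$

If $\pm(\beta_n(U+h)-\beta_n(U))>r\sqrt h$, the left side of (18) exceeds $r^2/2$. Take $b=r^2/2-3$ and add the bounds for the two signs. □

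The following is Lévy's chaining argument in a quantitative form; compare Dümbgen and Spokoiny (2001, Theorem 6.1).

**Lemma 4.** *Let $Y$ be a continuous process on $[0,2]$ with*

$$P\big(|Y(t)-Y(s)|>r\sqrt{t-s}\big)\le2e^5e^{-r^2/2},\qquad0<t-s\le1,\ r>0.$$

*Then, for each integer $J\ge2$, $Y$ satisfies (7) on $[0,2]$ with probability at least $1-C/J$, where $C$ is absolute.*

**Proof of Lemma 4.** Outside an event of probability at most $C\sum_{j\ge J}2^je^{-2j}$, every increment of $Y$ over a dyadic interval of length $2^{-j}$, $j\ge J$, is at most $2\sqrt{j2^{-j}}$ in absolute value. With $t^{(l)}:=2^{-l}\lfloor2^lt\rfloor$, continuity then gives

$$|Y(t)-Y(t^{(l)})|\le C\sqrt{l2^{-l}}\qquad\text{for all }t\text{ and all }l\ge J.$$

For $j\ge J$, put $l_j:=j+\lceil3\log_2j\rceil$ and $r_j^2:=2\log(2^jj^8)$. There are at most $C2^jj^6$ pairs of multiples of $2^{-l_j}$ in $[0,2]$ at distance at most $2^{1-j}$. Outside an event of probability at most $C\sum_{j\ge J}j^{-2}$, the absolute standardized increment over each such pair is at most $r_j$, for all $j\ge J$.

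Exclude both events, and let $h:=t-s\in(2^{-j-1},2^{-j}]$ with $j\ge J$. Then $2^{-l_j}/h\le2j^{-3}$. Replacing $s,t$ with $s^{(l_j)},t^{(l_j)}$, we obtain

$$\frac{|Y(t)-Y(s)|}{\sqrt h}\le r_j(1+j^{-3})+\frac Cj\le\sqrt{2\log\frac1h}+C\,\frac{\log j}{\sqrt j}.$$

This implies (7). □

**Proof of Theorem 3.** The process $Y(t):=\beta_n(U+t)$ is stationary, so by Lemma 3 it satisfies the assumption of Lemma 4. For $t\in[0,1]$ we have $\beta_n(t)=Y(t+1-U)$, with $t+1-U\in[0,2]$. This proves (a).

For (b), let $(y_n,y)$ stand for $(\zeta_n,W)$ or $(\beta_n,W^\circ)$. In both cases $y_n\xrightarrow{\mathcal D}y$ in $C[0,1]$, by the proof of Theorem 2. Let $M_\delta,Q_\delta$ be the functionals (5) restricted to $t-s\ge\delta$. They are continuous on $C[0,1]$, and they increase to $M,Q$ as $\delta\downarrow0$. By Lemma 4 applied to a Wiener process, $M(y)$ and $Q(y)$ are a.s. finite.

Let $R_\delta$ be the supremum defining $M$, taken over $t-s<\delta$. By (4),

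$$R_\delta(\zeta_n)\le R_\delta(\beta_n)+\tfrac32|T_n|\sqrt\delta.$$

Hence (a) implies, for each $\varepsilon>0$,

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\big(R_\delta(y_n)>\varepsilon\big)=0.\tag{19}$$

Taking $s=0$ and $t=1$ shows that $M_\delta\ge0$. So, on the event $\{R_\delta(y_n)\le\varepsilon\}$,

$$M_\delta(y_n)\le M(y_n)\le M_\delta(y_n)+\varepsilon,\qquad Q_\delta(y_n)\le Q(y_n)\le\max\big(Q_\delta(y_n),\sqrt2+\varepsilon\big).\tag{20}$$

Lévy's modulus of continuity gives $Q(y)\ge\sqrt2$ a.s. Therefore

$$\limsup_nP\big(Q_\delta(y_n)\le\sqrt2-\varepsilon\big)\le P\big(Q_\delta(y)\le\sqrt2-\varepsilon\big)\to0,\qquad\delta\downarrow0.\tag{21}$$

By (19)–(21) and the approximation theorem, $M(y_n)\xrightarrow{\mathcal D}M(y)$ and $Q(y_n)\xrightarrow{\mathcal D}Q(y)$.

Finally, the mesh of the clock is at most $1/n+\nu_n=o_P(1)$, and $(y_n)$ is tight in $C[0,1]$. For each $\delta$, the restriction of $M(y_n)$ to the points $t_k$ thus lies between $M_\delta(y_n)-o_P(1)$ and $M(y_n)$. The same holds for $Q$, so the restricted statistics have the same limits. □

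**Proof of Theorem 4.** We may assume that $\mu=0$ and $EZ_1^2=1$. Then $\overline Z\xrightarrow{P}0$ and $\hat\sigma\xrightarrow{P}1$.

(a) By assumption, we can choose $u_j\to\infty$ such that $P(|Z_1|>u_j)\ge\exp(-u_j^2/j^4)$ and $n_j:=\lceil\exp(2u_j^2/j^4)\rceil$ is strictly increasing. With probability tending to one,

$$\max_{i\le n_j}|Z_i|>u_j\sim j^2\sqrt{(\log n_j)/2}.$$

Take a continuous nonincreasing $w>0$ on $(0,1]$ with $w(1/n_j)=j$, and let $\rho(h):=w(h)\sqrt{h\log(e/h)}$. Then $C_\rho^0$ is a Wiener space. The largest single step shows that the norm of $\zeta_{n_j}$ in $C^0_\rho$ exceeds $j/2$ with probability tending to one.

(b) With probability tending to one, $|\overline Z|<1$ and every subinterval of $[-1,1]$ of length $n^{-1}\log^2n$ contains an observation. So, with probability tending to one, $|x_i|\le2n^{-1}\log^2n$ for some $i$. That step takes time $x_i^2/n\le4n^{-3}\log^4n$, while its height is

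$$\Big|\frac{x_i}{\sqrt n}+\frac{T_n}n\Big|=\frac{|T_n|+o(1)}n.$$

Since $T_n\xrightarrow{\mathcal D}N(0,1)$ and $3\alpha>1$, the claim follows.

(c) Let $\gamma:=EZ_1^3\ne0$. For small $|a|$, let $P_a$ have density $1+az$ with respect to the law of $Z_1$. Its first two moments are $a$ and $1+\gamma a$. Its relative entropy $I(a)$ and the quantity $H(a):=a^2/(2+2\theta\gamma a)$ satisfy

$$I(a)=\frac{a^2}2-\frac{\gamma a^3}6+O(a^4),\qquad H(a)=\frac{a^2}2-\frac{\theta\gamma a^3}2+O(a^4).$$

As $\theta\ne1/3$, we can fix a small $a$ of suitable sign with $H(a)>I(a)>0$. Choose $c$ with $cI(a)<1<cH(a)$, and put $\ell:=\lceil c\log n\rceil$.

Fix $\eta>0$. Call a block of $\ell$ observations typical if its first two empirical moments are within $\eta$ of those of $P_a$. By a change of measure and the law of large numbers, a block is typical with probability at least $n^{-cI(a)+o(1)}$. Hence one of $\lfloor n/\ell\rfloor$ disjoint blocks is typical with probability tending to one.

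A typical block takes time

$$h=\frac\ell n\big(1+\theta\gamma a+O(\eta)+o_P(1)\big),$$

and the squared increment of $\zeta_n$ over it, divided by $h$, equals $\ell\,(2H(a)+O(\eta)+o_P(1))$. For small $\eta$ there is $c'>0$ such that, with probability tending to one, this exceeds $(2+c')\log n$ and $h\ge1/n$. Then $M(\zeta_n)\ge(\sqrt{2+c'}-\sqrt2)\sqrt{\log n}$, which proves (c). □
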